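# How Much Can Maximum Margin Classification Gain over Minimum Norm Interpolation on Gaussian Mixtures?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp risk bounds for the over-parameterized maximum margin classifier are usually proved by showing that it equals the minimum norm interpolator. This paper asks which of the two is better when they differ. For Gaussian mixtures, we prove that maximizing the margin improves the error exponent by at most a factor $\mathcal E$, the overfitting coefficient of the covariance, and that this factor is attained. The bound is non-asymptotic, allows any mean vector, and assumes only that $\mathcal E$ is bounded. It holds simultaneously for all convex losses and all ridge penalties. As a consequence, the interpolator is asymptotically at least as good as the maximum margin classifier for every mean if and only if $\mathcal E\to1$. This is the condition under which interpolating noise is harmless in regression.

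## 1 Introduction

Over-parameterized models can fit their training data in many ways, and the loss function decides which fit gradient descent finds. For linear classifiers, the logistic loss leads to the maximum margin classifier [13] and the square loss leads to the minimum norm interpolator. In very high dimension the two coincide [12].

Much of the theory of benign overfitting in mixture models rests on this coincidence. Following Wang and Thrampoulidis [17], Cao, Gu and Belkin [2] established it for $n$ samples from a sub-Gaussian mixture with means $\pm\mu$ and covariance $\Sigma$, provided that
$$\operatorname{tr}(\Sigma)\ge C\max\{n^{3/2}\|\Sigma\|_2,\ n\|\Sigma\|_F,\ n\sqrt{\log n}\,\|\mu\|_\Sigma\}.$$
They then derived tight risk bounds. Later work relaxed these conditions [6, 11] and analyzed the interpolator for spiked covariances [15]. However, a strong signal makes the two classifiers different, and these results do not then say which has the smaller risk.

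We answer this question for Gaussian mixtures by comparing error exponents, that is, negative logarithms of the risk. The answer depends on a spectral quantity $\mathcal E>1$ defined in (2.1), which we assume to be bounded. Our contributions are the following.

- We prove that, for every $\mu$, the exponent of the maximum margin classifier is at most $\mathcal E+o(1)$ times that of the interpolator, plus an absolute constant. The bound holds on one event for every ridge-penalized convex loss, so the loss and penalty may be chosen with knowledge of the sample and the true distribution.
- We show that the factor $\mathcal E$ is attained for every covariance considered. For eigenvalues $\lambda_k=k^{-\alpha}$ and $d\gg n$, it tends to $\max\{1,\alpha\}$.
- We give two necessary and sufficient conditions. The interpolator is asymptotically at least as good for all means exactly when $\mathcal E\to1$. The two exponents agree for all means exactly when $\operatorname{tr}(\Sigma)\gg n\|\Sigma\|_2$. When $\operatorname{tr}(\Sigma)\ll n\|\Sigma\|_2$, the interpolator wins by an unbounded factor for some means.
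- We show that the comparison fails for general sub-Gaussian mixtures.

**Additional Related Work.** Three earlier comparisons are closest to ours.

Mai and Liao [8] showed that the square loss with a *tuned* ridge penalty is optimal among smooth convex losses when $d\asymp n$ and $\|\mu\|$, $\|\Sigma\|_2$, $\|\Sigma^{-1}\|_2$ are bounded. In that regime the risk stays away from zero and $\mathcal E$ stays away from one. Our benchmark has no tuning parameter, and we need none of these restrictions.

Tsigler et al. [15] showed that ridge regression gains little over the interpolator when the tail of the spectrum has large effective rank. They also identified the role of the direction $(I+\tau\Sigma)^{-1}\mu$ used below. Their comparison concerns the square loss and holds up to unspecified constants.

Zhou et al. [18] deduced from an approximate risk formula that $\mathcal E$ is the worst-case ratio between the squared errors of ridgeless and tuned ridge *regression*. They also showed that $\mathcal E\to1$ is equivalent to effective rank conditions of the type introduced by Bartlett et al. [1]. We find that the same number governs the choice of loss in classification.

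## 2 Problem Setting and Notation

**Notations.** We write $\|v\|$ for the Euclidean norm, $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$, and $\Phi$ for the standard normal distribution function. Throughout,
$$\epsilon=n^{-1/4}\log n .$$
We fix a number $M>1$. The positive constants $C,c$, and those hidden in $O(\cdot)$, depend only on $M$ and may change from line to line.

**Gaussian Mixture Model.** The label $y$ is uniform on $\{\pm1\}$, and given $y$ we have $x\sim N(y\mu,\Sigma)$. The covariance has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. We observe $n<d$ independent pairs and set $z_i=y_ix_i\sim N(\mu,\Sigma)$. The risk of $\theta\neq0$ is
$$R(\theta)=\mathbb P(y\langle\theta,x\rangle<0)=\Phi(-S(\theta)),\qquad S(\theta)=\frac{\langle\theta,\mu\rangle}{\|\theta\|_\Sigma}.$$
The maximum margin classifier $\hat\theta_{\rm SVM}$ minimizes $\|\theta\|$ subject to $\langle\theta,z_i\rangle\ge1$ for all $i$. The minimum norm interpolator $\hat\theta_{\rm LS}$ minimizes $\|\theta\|$ subject to $\langle\theta,z_i\rangle=1$ for all $i$. Both exist almost surely. We study
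$$\Gamma=\frac{\log R(\hat\theta_{\rm SVM})}{\log R(\hat\theta_{\rm LS})},$$
which exceeds one exactly when the maximum margin classifier has the smaller risk.

**The Overfitting Coefficient.** Let $\tau>0$ be the unique number for which $T=\tau\Sigma(I+\tau\Sigma)^{-1}$ has trace $n$. As in [18], define
$$\nu=\frac{\operatorname{tr}(T^2)}{n},\qquad \mathcal E=\frac1{1-\nu}.\tag{2.1}$$
Let $t_1\ge\dots\ge t_d$ be the eigenvalues of $T$. Since $\nu$ is a weighted average of them, and $\tau\operatorname{tr}(\Sigma)/(1+\tau\lambda_1)\le n\le\tau\operatorname{tr}(\Sigma)$, we have
$$t_d\le\nu\le t_1\le \frac{n\|\Sigma\|_2}{\operatorname{tr}(\Sigma)}\le\tau\lambda_1.\tag{2.2}$$
For $\Sigma=I$ one gets $\mathcal E=d/(d-n)$. Bounding $\mathcal E$ therefore excludes the interpolation peak $d\approx n$. It places no limit on the condition number of $\Sigma$.

**Connection to Convex Losses.** Let $\mathcal M$ be the set of nonzero vectors $\theta=\sum_i a_iz_i$ whose weights are ordered oppositely to their margins:
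$$(a_i-a_j)\langle\theta,z_i-z_j\rangle\le0\quad\text{for all }i,j.$$

**Example 2.1 (The two classifiers).** We have $\hat\theta_{\rm LS}\in\mathcal M$, because its margins are all equal. We have $\hat\theta_{\rm SVM}\in\mathcal M$, because its weights are nonnegative and vanish at points of non-minimal margin.

**Example 2.2 (Penalized losses).** Let $\ell:\mathbb R\to\mathbb R$ be convex and $\lambda>0$. A nonzero minimizer of $\sum_i\ell(\langle\theta,z_i\rangle)+\lambda\|\theta\|^2/2$ has weights satisfying $-\lambda a_i\in\partial\ell(\langle\theta,z_i\rangle)$, so it belongs to $\mathcal M$. This covers soft-margin SVMs and the whole regularization path of logistic regression.

## 3 Main Results

We first bound the possible gain over the interpolator. We then show that the bound is tight and work out its consequences.

**Theorem 3.1.** *Suppose that $\mathcal E\le M$ and $n\ge C$, and let $\mu\in\mathbb R^d$ be arbitrary. With probability at least $1-n^{-1}$, every $\theta\in\mathcal M$ satisfies*
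$$R(\theta)\ge c_0\,R(\hat\theta_{\rm LS})^{\mathcal E+C\epsilon}\tag{3.1}$$
*and*
$$R(\theta)\ge R(\hat\theta_{\rm LS})^{1+C\sqrt{\mathcal E-1}+C\epsilon},\tag{3.2}$$
*where $c_0>0$ is an absolute constant.*

By (3.1), $\Gamma\le\mathcal E+o(1)$ whenever the risk of the interpolator tends to zero. Inequality (3.2) has no prefactor, so for $\mathcal E\to1$ it also compares risks of constant order.

**Tightness of the Bound.** The next theorem evaluates $\Gamma$ in two settings.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the following hold with probability at least $1-n^{-1}$.*

1. $|\Gamma-1|\le C\big(n\|\Sigma\|_2/\operatorname{tr}(\Sigma)\big)^{1/4}+C\epsilon$.
2. *If $\delta:=\sqrt{\log n}\,\|\Sigma\|_F/\|\mu\|_\Sigma\le1/C$, then*
$$\Gamma=\big(1+O(\epsilon+\delta)\big)\,\mathcal E\,\frac{S(\mu)^2}{S(\mu_\tau)^2},\qquad \mu_\tau=(I+\tau\Sigma)^{-1}\mu .$$

If $\mu$ is an eigenvector of $\Sigma$, then $S(\mu)=S(\mu_\tau)$. So a strong signal along any eigenvector gives $\Gamma\approx\mathcal E$, and the exponent in (3.1) cannot be lowered.

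**Implications for Specific Examples.** In the corollaries, $n\to\infty$ and $d,\mu,\Sigma$ may depend on $n$. Limits of random quantities are in probability.

**Corollary 3.3 (Which classifier is better).** *Suppose that $\mathcal E$ stays bounded.*

1. *We have $\Gamma\le1+o(1)$ for every sequence of means if and only if $\mathcal E\to1$.*
2. *We have $\Gamma\to1$ for every sequence of means if and only if $\operatorname{tr}(\Sigma)/(n\|\Sigma\|_2)\to\infty$.*
3. *If $\operatorname{tr}(\Sigma)/(n\|\Sigma\|_2)\to0$, then $\Gamma\to0$ for some sequence of means.*

We now specialize to the spectra studied in [2], and also allow $\alpha\ge1$.

**Corollary 3.4 (Polynomial spectrum decay).** *Let $\lambda_k=k^{-\alpha}$ with $\alpha\ge0$ fixed, and let $d/n\to\infty$. Then $\mathcal E\to\max\{1,\alpha\}$, and the following hold.*

1. *If $\alpha\le1$, then $\Gamma\le1+o(1)$ for all means.*
2. *If $\alpha<1$ and $d^{1-\alpha}/n\to\infty$, then $\Gamma\to1$ for all means. If $\alpha<1$ and $d^{1-\alpha}/n\to0$, then $\Gamma\to0$ for some means.*
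3. *If $\alpha>1$, then for all means $R(\hat\theta_{\rm SVM})\ge c_0R(\hat\theta_{\rm LS})^{\alpha+o(1)}$ with probability tending to one. Some means give $\Gamma\to\alpha$ and others give $\Gamma\to0$.*

For $\alpha<1$, the equality of the two classifiers in [2] requires $d^{1-\alpha}\gtrsim n^{3/2}$ and an upper bound on the signal. By item 2, their exponents agree already for $d^{1-\alpha}\gg n$, at every signal strength. The value $\alpha$ in item 3 is the factor known from tempered overfitting in regression [10].

Finally, the Gaussian assumption cannot be replaced by the sub-Gaussian model of [2], in which $x=y\mu+\Sigma^{1/2}g$ and $g$ has independent standardized sub-Gaussian entries. Mai and Liao [9] have already observed that the square loss can be suboptimal for non-Gaussian mixtures. The following example shows how large the gap can be.

**Proposition 3.5.** *There are mixtures with Rademacher entries in $g$ for which $\mathcal E\to1$ and $R(\hat\theta_{\rm SVM})\to0$, while $R(\hat\theta_{\rm LS})\to1/4$.*

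## 4 Proof of the Main Results

Members of $\mathcal M$ have no closed form, and we do not compute their risks. We show that two linear functionals of a classifier suffice to bound its risk from below, and we control these uniformly over $\mathcal M$.

Multiplying the data by $\sqrt\tau$ leaves all the statements unchanged. We may therefore assume that $\tau=1$, so that $T^{-1}=I+\Sigma^{-1}$.

**Step 1. Separating the Sample Mean.** Write $z_i=\Sigma^{1/2}(m+g_i)$, where $m=\Sigma^{-1/2}\mu$ and the $g_i$ are standard Gaussian. Let $\bar g$ be their average, and let $G$ have rows $(g_i-\bar g)^\top$. The columns of $G$ are independent standard Gaussian vectors in $V=\mathbf 1^\perp\subset\mathbb R^n$, and $G$ is independent of $\bar g$. Define
$$\zeta=T\bar g,\qquad u=\frac{Tm+\zeta}{\|Tm+\zeta\|},\qquad S_*=\langle m,u\rangle,\qquad L=1+|S_*|.$$

Given $\theta=\sum_ia_iz_i\in\mathcal M$, let $\bar a$ be the average weight and put
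$$w=\Sigma^{1/2}\theta,\qquad \xi=\bar a\mathbf 1-a\in V,\qquad A=n\bar a\,\|Tm+\zeta\|.$$
Then $S(\theta)=\langle m,w\rangle/\|w\|$ and $w=\Sigma\big(n\bar a(m+\bar g)-G^\top\xi\big)$. Multiplying the last identity by $(I+\Sigma)^{-1}=I-T$ gives
$$w=Au+T(w-G^\top\xi).\tag{4.1}$$
The ordering condition becomes
$$(\xi_i-\xi_j)\big((Gw)_i-(Gw)_j\big)\ge0\quad\text{for all }i,j.\tag{4.2}$$

Call $(A,w,\xi)\in\mathbb R\times\mathbb R^d\times V$ *feasible* if (4.1) and (4.2) hold. Feasible triples form a cone. The triple of $\hat\theta_{\rm SVM}$ has $A>0$. The triple of $\hat\theta_{\rm LS}$ has $Gw=0$, and it has $A>0$ because $\sum_ia_i=\|\hat\theta_{\rm LS}\|^2$.

**Step 2. Estimates for Feasible Triples.** The following proposition is the core of the proof.

**Proposition 4.1.** *Fix unit vectors $u,v$. With probability $1-O(n^{-2})$ over $G$, every feasible triple satisfies, with $D=|A|+\|w\|$,*
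$$\|T^{1/2}G^\top\xi\|\le CD,\qquad \min_{s\in[0,1]}\big|\langle v,w-G^\top\xi\rangle-s\langle v,w\rangle\big|\le C\epsilon D .$$

For the interpolator we need a sharper estimate. It is of the same kind as the dimension-free formulas for ridge regression in [3]. We prove it by Gaussian comparison, in the spirit of [7].

**Proposition 4.2.** *Fix unit vectors $u,v$. With probability $1-O(n^{-2})$ over $G$, every feasible triple with $A=1$ and $Gw=0$ satisfies*
$$\|w\|^2=\mathcal E+O(\epsilon),\qquad \langle v,T^{-1/2}(w-u)\rangle=O(\epsilon).$$

The last ingredient involves only $\bar g$.

**Lemma 4.3.** *With probability $1-O(n^{-2})$,*
$$\|T^{-1/2}\zeta\|^2\le2,\qquad \|\zeta\|\le\sqrt\nu+\epsilon,\qquad |\langle m,\zeta\rangle|\le\epsilon^2\|Tm\|,$$
$$S_*\ge-\epsilon,\qquad \|T^{1/2}m\|\le3t_1^{1/4}L .$$

All three statements are proved in Appendix A.

**Step 3. Comparing the Risks.**

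*Proof of Theorem 3.1.* Condition on a value of $\bar g$ for which Lemma 4.3 holds. Let $r=m-S_*u$, so that $r\perp u$ and $\|Tr\|\le4L$. Apply Proposition 4.1 in the directions of $Tu$ and $Tr$, and Proposition 4.2 in the direction of $T^{1/2}m$. If one of these vectors is zero, that application is not needed. The total failure probability is $O(n^{-2})\le n^{-1}$.

For the interpolator, scaled so that $A=1$,
$$\langle m,w\rangle=S_*+\langle T^{1/2}m,T^{-1/2}(w-u)\rangle=S_*+O(\epsilon L).$$
Hence $S_{\rm LS}:=S(\hat\theta_{\rm LS})$ satisfies
$$\sqrt{\mathcal E}\,S_{\rm LS}=S_*+O(\epsilon L).\tag{4.3}$$
In particular $L\le C(1+|S_{\rm LS}|)$. Since $S_*\ge-\epsilon$, we also have $S_{\rm LS}\ge-C\epsilon$.

Now take any $\theta\in\mathcal M$. The inner product of (4.1) with $u$ gives $|A|\le2\|w\|+C\epsilon D$, so
$$D\le4\|w\|.\tag{4.4}$$
The inner product of (4.1) with $r$ then gives, for some $s\in[0,1]$,
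$$\langle m,w\rangle=S_*\langle u,w\rangle+\langle Tr,w-G^\top\xi\rangle=\langle S_*u+sTr,w\rangle+O(\epsilon L\|w\|).$$
Therefore $S(\theta)\le\|S_*u+sTr\|+C\epsilon L$. Using $S_*u=m-r$, $s^2T^2\preceq sT$ and $\langle Tm+\zeta,r\rangle=0$, we obtain
$$\begin{aligned}\|S_*u+sTr\|^2&=S_*^2+2s\langle m-r,Tr\rangle+s^2\|Tr\|^2\\&\le S_*^2+s\big[-2\langle\zeta,r\rangle-r^\top Tr\big].\end{aligned}$$
Completing the square bounds the bracket by $\|T^{-1/2}\zeta\|^2\le2$. The bracket is also at most
$$2|S_*|\|\zeta\|+2|\langle\zeta,m\rangle|\le2|S_*|\|\zeta\|+6\epsilon^2L.$$
Consequently,
$$S(\theta)\le\min\Big\{\sqrt{S_*^2+2},\ |S_*|+\sqrt\nu\Big\}+C\epsilon L .$$
Substitute (4.3), and use $|S_*|\le S_*+2\epsilon$ and $\max\{\sqrt\nu,\sqrt{\mathcal E}-1\}\le\sqrt{\mathcal E-1}$. With $k=\mathcal E+C\epsilon$, this gives
$$S(\theta)\le\sqrt{kS_{\rm LS}^2+3},\qquad S(\theta)\le S_{\rm LS}+C\big(\sqrt{\mathcal E-1}+\epsilon\big)(1+|S_{\rm LS}|).\tag{4.5}$$

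It remains to pass to risks. For $x\ge0$ and an absolute constant $c_1>0$,
$$\frac{c_1e^{-x^2/2}}{1+x}\le\Phi(-x)\le\frac{e^{-x^2/2}}{1+x},\qquad 1+\sqrt{kx^2+3}\le3(1+x)^k .$$
So the first bound in (4.5) gives (3.1) when $S_{\rm LS}\ge0$. When $-C\epsilon\le S_{\rm LS}<0$, it gives $R(\theta)\ge\Phi(-2)$, which again implies (3.1).

The increasing function $\psi(x)=-\log\Phi(-x)$ satisfies
$$\psi'(x)\le C(1+|x|)\quad(x\in\mathbb R),\qquad \psi(x)\ge c(1+|x|)^2\quad(x\ge-1).\tag{4.6}$$
The second bound in (4.5) therefore gives $\psi(S(\theta))\le(1+C\sqrt{\mathcal E-1}+C\epsilon)\psi(S_{\rm LS})$, which is (3.2). ∎

## 5 Conclusion and Future Work

On Gaussian mixtures, the largest factor by which maximizing the margin can improve the error exponent of minimum norm interpolation is the overfitting coefficient. No ridge-penalized convex loss gains more. For covariances that are benign in regression, these methods therefore gain nothing asymptotically, and maximizing the margin can lose an unbounded factor.

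Our constants depend on a bound for $\mathcal E$, so the interpolation peak and exponentially decaying spectra are not covered. It would also be interesting to know whether the bound extends to early-stopped gradient descent, whose iterates need not lie in $\mathcal M$.

## A Completing the Proof of Theorem 3.1

### A.1 Auxiliary Lemmas

Let $h$ be a standard Gaussian vector, let $0\preceq B\preceq I$ with $\operatorname{tr}B\le n$, and let $b$ be a fixed vector. For $\eta\in(0,1]$, Bernstein's inequality and the Gaussian tail bound show that each of
$$|h^\top Bh-\operatorname{tr}B|\le\eta n,\qquad |\langle h,b\rangle|\le\eta\sqrt n\,\|b\|\tag{A.1}$$
fails with probability at most $2e^{-cn\eta^2}$. We also use the following known comparison inequalities.

**Lemma A.1 ([5, 14]).** *Let $H$ be an $N\times N'$ standard Gaussian matrix. Let $h\sim N(0,I_{N'})$, and let $\chi$ be the norm of an independent $N(0,I_N)$ vector. Put $\mathcal C=\{w:\chi\|w\|\le\langle h,w\rangle\}$.*

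1. *If $\mathcal K$ is a countable union of compact sets, then $\mathbb P(\mathcal K\cap\ker H\ne\emptyset)\le2\,\mathbb P(\mathcal K\cap\mathcal C\ne\emptyset)$.*
2. *If $\mathcal K$ is compact and convex, then $\mathbb P(\mathcal K\cap\ker H=\emptyset)\le2\,\mathbb P(\mathcal K\cap\mathcal C=\emptyset)$.*
3. *If $0\preceq B\preceq I$ and $s>0$, then with probability at least $1-2e^{-s^2/2}$, all unit vectors $\xi$ satisfy $\big|\|B^{1/2}H^\top\xi\|-\sqrt{\operatorname{tr}B}\big|\le\sqrt N+1+s$.*

Items 1 and 2 are the Gaussian min-max theorem and its convex version [14], applied to $\min_{w\in\mathcal K}\max_{\|\xi\|\le1}\xi^\top Hw$ with the threshold decreasing to zero. Countable unions follow by monotone convergence. Item 3 is Gordon's bound on extreme singular values combined with Gaussian concentration.

We apply the lemma after identifying $V$ with $\mathbb R^N$, where $N=n-1$. Let $\mathcal H_\eta$ be the event that $|\chi^2-N|\le\eta n$ and that (A.1) holds for $B\in\{T,T^2\}$ and $b\in\{u,Tu,v,T^{1/2}v,Tv\}$. It fails with probability at most $Ce^{-cn\eta^2}$. For $\eta=\epsilon^2$ this is $O(n^{-2})$, since $n\epsilon^4=\log^4n$.

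Define
$$F(w)=\|T^{-1/2}(w-u)\|^2-\|w\|^2,\qquad G_0=G(I-vv^\top).$$
The function $F$ is strictly convex, with Hessian $2\Sigma^{-1}$.

**Lemma A.2.**

1. *With probability $1-O(n^{-2})$, we have $\min_{w\in\ker G}F(w)\le C_1\epsilon^2$, where $C_1$ depends only on $M$.*
2. *Let $\tilde\gamma$ be standard Gaussian in $V$ and independent of $G_0$. With probability at least $1-Ce^{-cn\epsilon^2}$, there is a vector $f$ with $G_0f=\tilde\gamma$, $\|f\|\le C$ and $\|\Sigma^{-1/2}f\|\le1+C\epsilon$.*

### A.2 Proof of Proposition 4.1

We isolate one column of the data, as in leave-one-feature-out arguments [4, 8]. To obtain uniformity over losses, we resample that column and compare two solutions through the rearrangement inequality.

For a feasible triple, write
$$p=G^\top\xi,\qquad \kappa=\langle v,w\rangle,\qquad\beta=\langle v,p\rangle .$$
The second claim of the proposition says that $\beta$ lies within $C\epsilon D$ of the interval with endpoints $0$ and $\kappa$.

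**Norm bounds.** Let $B=2T(I+T)^{-1}$. Then $B\preceq I$ and $B\preceq2T$, and
$$\operatorname{tr}B\ge n+\tfrac12\operatorname{tr}(T-T^2)\ge n\big(1+\tfrac1{2M}\big).$$
Apply Lemma A.1(3) to $B$ and to $T$, with $s$ a small multiple of $\sqrt n$. Together with (A.1), this shows that outside probability $Ce^{-cn}$,
$$\|Gu\|,\|Gv\|\le2\sqrt n,\qquad c\sqrt n\|\xi\|\le\|T^{1/2}G^\top\xi\|\le3\sqrt n\|\xi\|\quad\text{for all }\xi\in V.\tag{A.2}$$

Assume (A.2). Summing (4.2) over $i,j$ gives $\langle\xi,Gw\rangle\ge0$. By (4.1),
$$0\le\langle p,w\rangle=A\langle\xi,Gu\rangle+\langle Tp,w\rangle-\|T^{1/2}p\|^2\le CD\|T^{1/2}p\|-\|T^{1/2}p\|^2 .$$
This proves the first claim. Since $Gw=AGu+GT^{1/2}\,T^{1/2}(w-p)$, we also get
$$\|\xi\|\le CD/\sqrt n,\qquad\|Gw\|\le CD\sqrt n.\tag{A.3}$$
The second claim is now trivial for $D=0$. By homogeneity it suffices to treat $D=1$.

**Counting sorted vectors.** Write $b^\uparrow$ for the increasing rearrangement of a vector $b$. The *profile* of a triple consists of $n\xi^\uparrow$, $(Gw)^\uparrow$ and the five numbers
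$$A,\quad\langle u,w\rangle,\quad\langle u,p\rangle,\quad\kappa,\quad\beta .$$
By (A.2) and (A.3), the two vectors have norm $O(\sqrt n)$ and the five numbers are $O(1)$. Round every entry toward zero to a multiple of $\epsilon$, and call the result a *type*.

After division by $\epsilon$, each rounded vector is a nondecreasing integer vector of squared norm at most $Cn/\epsilon^2\le Cn^{3/2}$. The squares of $J$ distinct integers sum to at least $(J^3-J)/12$, so such a vector takes $O(\sqrt n)$ distinct values. It is determined by these values and their multiplicities. Hence there are at most $\exp(C\sqrt n\log n)$ possible types.

Call a triple *bad* if $\beta$ is at distance at least $K\epsilon$ from the interval with endpoints $0$ and $\kappa$. The constant $K$ is chosen below. For a type $\pi$, let $\mathcal B_\pi$ be the set of matrices that satisfy (A.2) and have a bad feasible triple with $D=1$ whose profile is entrywise within $\epsilon$ of $\pi$.

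These conditions are closed and the triples are bounded. We can therefore select one such triple as a Borel function of the matrix, for example the lexicographically smallest. We will show that
$$\mathbb P(G\in\mathcal B_\pi)\le Ce^{-cn\epsilon^2}.\tag{A.4}$$
Since $n\epsilon^2=\sqrt n\log^2n$, a union bound over types then finishes the proof.

**Resampling one column.** Let $\gamma=Gv$, which is independent of $G_0$, and let $\gamma'$ be a copy of $\gamma$ independent of $G$. Put $G'=G_0+\gamma'v^\top$. By Jensen's inequality,
$$\mathbb P(G\in\mathcal B_\pi)^2\le\mathbb E\big[\mathbb P(G\in\mathcal B_\pi\mid G_0)^2\big]=\mathbb P(G,G'\in\mathcal B_\pi).\tag{A.5}$$

Suppose that $G,G'\in\mathcal B_\pi$, with selected triples $(A,w,\xi)$ and $(A',w',\xi')$. Write $\Delta$ for an unprimed quantity minus the primed one. The two profiles differ by at most $2\epsilon$ in each entry.

The vector $\xi$ is a function of $G$, which is independent of $\gamma'$. Likewise $\xi'$ is a function of $G'$, which is independent of $\gamma$. By (A.3) and Lemma A.2(2), after discarding an event of probability $Ce^{-cn\epsilon^2}$ we have
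$$|\langle\gamma',\xi\rangle|\le\epsilon,\qquad|\langle\gamma,\xi'\rangle|\le\epsilon,$$
and there is a vector $f$ with
$$G_0f=(\gamma-\gamma')/\sqrt2,\qquad\|f\|\le C,\qquad\|\Sigma^{-1/2}f\|\le1+C\epsilon .$$
We derive a contradiction from these facts.

Set $\beta_1=\langle\Delta\xi,\gamma\rangle$ and $\beta_2=-\langle\Delta\xi,\gamma'\rangle$. Both equal $\beta+O(\epsilon)$. Let $\bar\beta=(\beta_1+\beta_2)/2$ and $\bar\kappa=(\kappa+\kappa')/2$.

By (4.2), $\langle\xi,Gw\rangle=\langle\xi^\uparrow,(Gw)^\uparrow\rangle$, and the same holds for the primed triple. By the rearrangement inequality, sorting can only increase the two cross inner products. Hence
$$\langle\Delta\xi,Gw-G'w'\rangle\ge\big\langle\xi^\uparrow-(\xi')^\uparrow,\ (Gw)^\uparrow-(G'w')^\uparrow\big\rangle\ge-4\epsilon^2 .$$
We have $Gw=G_0w+\kappa\gamma$ and $G_0^\top\xi=p-\beta v$, and likewise for the primed triple. So the left side equals
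$$\langle\Delta p,\Delta w\rangle-\Delta\beta\,\Delta\kappa+\kappa\beta_1+\kappa'\beta_2=\langle\Delta p,\Delta w\rangle+2\bar\kappa\bar\beta+O(\epsilon^2).$$

Equation (4.1) is equivalent to $w-Au=-\Sigma(p-Au)$. Thus $q=\Delta p-(\Delta A)u$ satisfies
$$\|q\|_\Sigma^2=-\langle\Delta p-(\Delta A)u,\ \Delta w-(\Delta A)u\rangle=-\langle\Delta p,\Delta w\rangle+O(\epsilon^2),$$
because $\Delta A$, $\langle u,\Delta w\rangle$ and $\langle u,\Delta p\rangle$ are $O(\epsilon)$. The last three displays give
$$\|q\|_\Sigma^2\le2\bar\kappa\bar\beta+C\epsilon^2.\tag{A.6}$$

On the other hand,
$$\sqrt2\,\bar\beta=\langle\Delta\xi,G_0f\rangle=\langle q+(\Delta A)u-(\Delta\beta)v,\ f\rangle=\langle q,f\rangle+O(\epsilon).$$
Since $|\langle q,f\rangle|\le(1+C\epsilon)\|q\|_\Sigma$ and $\bar\kappa,\bar\beta=O(1)$, inequality (A.6) yields
$$|\bar\beta|\le\sqrt{\max\{\bar\kappa\bar\beta,0\}}+C\epsilon .$$
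If $\bar\kappa\bar\beta\le0$, then $|\bar\beta|\le C\epsilon$. Otherwise $\bar\beta$ has the sign of $\bar\kappa$, and the arithmetic-geometric mean inequality gives $|\bar\beta|\le|\bar\kappa|+2C\epsilon$.

In both cases $\beta$ is within $C'\epsilon$ of the interval with endpoints $0$ and $\kappa$, where $C'$ does not depend on $K$. For $K>C'$ this contradicts badness. So the right side of (A.5) is at most $Ce^{-cn\epsilon^2}$, and (A.4) follows. ∎

### A.3 Proof of Proposition 4.2

For $A=1$, equation (4.1) says that $\nabla F(w)=-2G^\top\xi$. If also $Gw=0$, then $w$ minimizes $F$ on $\ker G$. Lemma A.2(1) thus gives $F(w)\le C_1\epsilon^2$ with probability $1-O(n^{-2})$.

Apply Lemma A.1(1) to the set of vectors that satisfy this inequality but violate one of the two conclusions. It suffices to prove that, on $\mathcal H_{\epsilon^2}$, every $w\in\mathcal C$ with $F(w)\le C_1\epsilon^2$ satisfies both conclusions.

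For such a $w$, put $\sigma=\|w\|$ and $e=T^{-1/2}(w-u)-\sigma T^{1/2}h/\sqrt n$. Using $\langle h,w\rangle\ge\chi\sigma$, we get
$$\|e\|^2=F(w)+\sigma^2-\frac{2\sigma\langle h,w-u\rangle}{\sqrt n}+\frac{\sigma^2h^\top Th}{n}\le C\epsilon^2(1+\sigma^2).$$
Taking squared norms in $w=u+\sigma Th/\sqrt n+T^{1/2}e$ gives
$$\sigma^2=1+\nu\sigma^2+O\big(\epsilon(1+\sigma^2)\big).$$
Since $1-\nu\ge1/M$, it follows that $\sigma^2=\mathcal E+O(\epsilon)$. Finally,
$$\langle v,T^{-1/2}(w-u)\rangle=\langle v,e\rangle+\sigma\langle T^{1/2}v,h\rangle/\sqrt n=O(\epsilon).\qquad∎$$

### A.4 Proof of Lemmas A.2 and 4.3

*Proof of Lemma A.2.* Let $\eta\in\{\epsilon^2,\epsilon\}$, and define
$$\sigma=\sqrt{\mathcal E(1+K_0\eta)},\qquad f_\eta=\sigma Th/\sqrt n .$$
Here $K_0$ is a large constant, and $n$ is large enough that $K_0\eta\le1$. Note that $1+\nu\sigma^2=\sigma^2-K_0\eta$. On $\mathcal H_\eta$, with implied constants independent of $K_0$,
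$$1+\|f_\eta\|^2=\sigma^2-K_0\eta+O(\eta),\qquad \langle h,f_\eta\rangle/\sqrt n=\sigma+O(\eta),$$
$$\|T^{-1/2}f_\eta\|^2=\sigma^2+O(\eta),\qquad |\langle u,f_\eta\rangle|+|\langle v,f_\eta\rangle|=O(\eta).$$

For item 1, take $\eta=\epsilon^2$ and $w=u+f_\eta$. Then $\|w\|^2=\sigma^2-K_0\eta+O(\eta)$ and $\langle h,w\rangle/\sqrt n=\sigma+O(\eta)$. Hence $w\in\mathcal C$ when $K_0$ is large enough. Also $F(w)=K_0\eta+O(\eta)\le C_1\epsilon^2$. Apply Lemma A.1(2) to the compact convex set $\{F\le C_1\epsilon^2\}$.

For item 2, take $\eta=\epsilon$. The claim depends only on the joint law of $(G_0,\tilde\gamma)$, so we may take $\tilde\gamma$ independent of $G$. Apply Lemma A.1(2) to $H=[G,\tilde\gamma]$ and
$$\mathcal K=\big\{((I-vv^\top)f,\,-1):\ \|f\|\le C,\ \|\Sigma^{-1/2}f\|\le1+C\epsilon\big\}.$$
The vector $f_\eta$ meets both constraints, since
$$\|\Sigma^{-1/2}f_\eta\|^2=\|T^{-1/2}f_\eta\|^2-\|f_\eta\|^2=1+K_0\eta+O(\eta).$$
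The auxiliary Gaussian vector is now $(h,h_0)$, and $|h_0|\le\eta\sqrt n$ outside probability $2e^{-cn\eta^2}$. The point of $\mathcal K$ given by $f_\eta$ has squared norm at most $\sigma^2-K_0\eta+O(\eta)$. Its inner product with $(h,h_0)/\sqrt n$ is $\sigma+O(\eta)$. It therefore lies in $\mathcal C$ for large $K_0$. ∎

*Proof of Lemma 4.3.* The first three bounds follow from (A.1) with $h=\sqrt n\,\bar g$ and $\eta=\epsilon^2$.

The bound $S_*\ge-\epsilon$ is immediate if $\|m\|\le\epsilon$. Otherwise, by continuity there is $\rho>0$ such that $m'=(I+\rho T)^{-1}m$ satisfies $\|m-m'\|=\rho\|Tm'\|=\epsilon$. Then
$$\langle m',Tm\rangle\ge\rho\|Tm'\|^2=\epsilon\|Tm'\|.$$
By (A.1), $|\langle m',\zeta\rangle|\le\epsilon\|Tm'\|$ with probability $1-O(n^{-2})$. On this event $\langle m',u\rangle\ge0$, so $S_*\ge-\epsilon$.

For the last bound, let $Q=\|T^{1/2}m\|$. Since $\|Tm\|\le\sqrt{t_1}\,Q$ and $\|\zeta\|\le\sqrt{2t_1}$,
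$$Q^2=S_*\|Tm+\zeta\|-\langle m,\zeta\rangle\le\sqrt{t_1}\,L\,(Q+2).$$
Solving this inequality gives $Q\le\sqrt{t_1}L+(2\sqrt{t_1}L)^{1/2}\le3t_1^{1/4}L$. ∎

## B Proof of Theorem 3.2

We keep $\tau=1$ and work on the event from the proof of Theorem 3.1.

**Case 1.** For the triple of $\hat\theta_{\rm SVM}$, put $e=T^{1/2}(w-G^\top\xi)$. Proposition 4.1 and (4.4) give $\|e\|\le C\|w\|$. Since $w=Au+T^{1/2}e$ and $A>0$, we have $A/\|w\|=1+O(\sqrt{t_1})$. By Lemma 4.3,
$$S(\hat\theta_{\rm SVM})=\frac{AS_*+\langle T^{1/2}m,e\rangle}{\|w\|}=S_*+O(t_1^{1/4}L).$$
Also $\mathcal E-1\le Mt_1$ by (2.2). Thus (4.3) gives
$$|S(\hat\theta_{\rm SVM})-S_{\rm LS}|\le C(t_1^{1/4}+\epsilon)(1+|S_{\rm LS}|).$$
The claim follows from (4.6) and (2.2).

**Case 2.** We first locate the maximum margin classifier by an elementary geometric argument, similar in spirit to the strong-signal analysis of [6]. Note that
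$$S(\mu)=\|\mu\|^2/\|\mu\|_\Sigma\ge\|\mu\|_\Sigma/\lambda_1\ge\sqrt{\log n}/\delta.$$
By Gaussian concentration, with probability $1-O(n^{-2})$ we have, for all $i$,
$$\|z_i-\mu\|_\Sigma=\|\Sigma g_i\|\le C\sqrt{\log n}\,\|\Sigma\|_F=C\delta\|\mu\|_\Sigma,$$
$$|\langle z_i-\mu,\mu\rangle|\le C\sqrt{\log n}\,\|\mu\|_\Sigma\le C\delta\|\mu\|^2 .$$
A positive multiple of $\hat\theta_{\rm SVM}$ is a convex combination of the $z_i$. Therefore $S(\hat\theta_{\rm SVM})=(1+O(\delta))S(\mu)$.

For the interpolator, we have
$$\|Tm\|\ge\frac{\|\mu\|_\Sigma}{1+\lambda_1}\ge\frac{t_1}{\delta},\qquad S(\mu_\tau)=\frac{\langle m,Tm\rangle}{\|Tm\|}\ge\frac{\|Tm\|}{t_1}\ge\frac1\delta .$$
If $\lambda_1\ge1$, then $\|\zeta\|\le2\le4\delta\|Tm\|$. If $\lambda_1<1$, then $\|\zeta\|\le\|\Sigma\bar g\|\le C\delta\|\mu\|_\Sigma\le2C\delta\|Tm\|$. In either case $|\langle m,\zeta\rangle|\le\|Tm\|\le\delta\langle m,Tm\rangle$.

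It follows that $S_*=(1+O(\delta))S(\mu_\tau)$. The claim now follows from (4.3) and the estimate $\psi(x)=(1+O(1/x))x^2/2$ for $x\ge1$. ∎

## C Proof of Corollaries and Proposition 3.5

### C.1 Proof of Corollary 3.3

If $\mathcal E\to1$, then (3.2) gives $\Gamma\le1+o(1)$. Conversely, take $\mu$ to be an eigenvector so long that $\delta\to0$. Then $\Gamma=\mathcal E+o(1)$ by Theorem 3.2(2). This proves item 1. Sufficiency in item 2 follows from Theorem 3.2(1).

For the remaining claims, let $v_1,v_d$ be orthonormal eigenvectors for $\lambda_1,\lambda_d$. Put $\rho=(\lambda_d/\lambda_1)^{1/4}$, and take $\mu$ to be a multiple of $v_d+\rho v_1$ so large that $\delta\to0$. The ratio $S(\mu)/S(\mu_\tau)$ does not depend on the multiple, so we compute it for $\mu=v_d+\rho v_1$:
$$S(\mu)^2=\frac{1+\rho^2}{\rho^2\lambda_1},\qquad\langle\mu_\tau,\mu\rangle\ge1-t_d\ge\frac1{\mathcal E},\qquad\|\mu_\tau\|_\Sigma^2\le\rho^2\lambda_1\Big(\rho^2+\frac1{(1+\tau\lambda_1)^2}\Big).$$
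By (2.2), $\tau\lambda_d=t_d/(1-t_d)\le\mathcal E-1$. Theorem 3.2(2) therefore gives
$$\Gamma\le(1+o(1))\,\mathcal E^3(1+\rho^2)\Big(\rho^2+\frac1{(1+\tau\lambda_1)^2}\Big),\qquad\rho^4\le\frac{\mathcal E-1}{\tau\lambda_1}.\tag{C.1}$$
Under the assumption of item 3, (2.2) gives $\tau\lambda_1\to\infty$, so $\Gamma\to0$.

For necessity in item 2, suppose that $\Gamma\to1$ for all means. Then $\mathcal E\to1$ by item 1. If $\operatorname{tr}(\Sigma)/(n\|\Sigma\|_2)$ were bounded along a subsequence, then $\tau\lambda_1\ge b$ along it for some $b>0$. By (C.1), this would give $\Gamma\le(1+b)^{-2}+o(1)$, a contradiction. ∎

### C.2 Proof of Corollary 3.4

For $\alpha=0$ we have $\mathcal E=d/(d-n)\to1$. For $\alpha>0$, let $t(x)=\tau/(\tau+x^\alpha)$. The sums of $t$ and $t^2$ over $1,\dots,d$ differ from their integrals over $[0,d]$ by at most one. Since $-xt'(x)=\alpha t(x)(1-t(x))$, integration by parts gives
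$$\alpha n/\mathcal E=n-d\,t(d)+o(n).$$
Now $t(d)\le n/d\to0$, so $\eta=\tau d^{-\alpha}\to0$. By monotone convergence,
$$\frac{n+O(1)}{d\,t(d)}=(1+\eta)\int_0^1\frac{\mathrm ds}{\eta+s^\alpha}\ \longrightarrow\ \int_0^1s^{-\alpha}\,\mathrm ds .$$
Hence $d\,t(d)/n\to\max\{1-\alpha,0\}$, and so $\mathcal E\to\max\{1,\alpha\}$.

Finally, $\|\Sigma\|_2=1$, and $\operatorname{tr}(\Sigma)$ is of order $d^{1-\alpha}$ for $\alpha<1$ and bounded for $\alpha>1$. The three items now follow from Theorems 3.1 and 3.2 and Corollary 3.3. ∎

### C.3 Proof of Proposition 3.5

Take
$$d=n^3+2,\qquad\Sigma=\operatorname{diag}(1,1,n^{-3},\dots,n^{-3}),\qquad\mu=(1.1,\,0.5,\,0,\dots,0).$$
Then $t_3\le n^{-2}$, so $\nu\le2/n+n^{-2}$ and $\mathcal E\to1$.

By symmetry, $z=yx$ has the law of $\mu+\Sigma^{1/2}g$. Its first coordinate is at least $0.1$, and $\|z\|^2\le8$. For data of radius $r$ separated through the origin with margin $\rho$, the leave-one-out bound [16, Chapter 10] states that $\mathbb E\,R(\hat\theta_{\rm SVM})\le r^2/(\rho^2(n+1))$. Here the right side is $800/(n+1)\to0$.

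For the interpolator, let $Z\in\mathbb R^{n\times2}$ contain the first two coordinates of the $z_i$. Let $W$ be the Gram matrix of the remaining coordinates. Then $\mathbb E\|W-I\|_F^2\le1/n$. The first two coordinates of $\hat\theta_{\rm LS}$ minimize
$$\|b\|^2+(\mathbf 1-Zb)^\top W^{-1}(\mathbf 1-Zb),$$
and the minimum value is $\|\hat\theta_{\rm LS}\|^2$. With $\mu_0=(1.1,0.5)^\top$, the law of large numbers shows that the minimizer satisfies
$$(I+Z^\top W^{-1}Z)^{-1}Z^\top W^{-1}\mathbf 1\ \longrightarrow\ (I+\mu_0\mu_0^\top)^{-1}\mu_0=\mu_0/2.46 .$$

Taking $b=0$ shows that $\|\hat\theta_{\rm LS}\|^2\le2n$ with probability tending to one. The remaining coordinates therefore add to the test margin a centered term of variance at most $2n^{-2}$. The limiting test margin is $(1.46\pm1.1\pm0.5)/2.46$, which is negative for exactly one of four equally likely sign patterns and is never zero. Hence $R(\hat\theta_{\rm LS})\to1/4$. ∎
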